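# Closed-form posterior equations for pathway-based Bayesian factor models with many factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene-set annotations enter a Bayesian factor model through an anisotropic prior on the loadings. Fast methods approximate the posterior by fixing the factors at a principal component estimate, a step justified for a fixed number of factors. We study the exact posterior when the number of factors is proportional to the number of samples and the number of genes is at most of that order. The model is Gaussian, its hyperparameters are known, and the scaled prior covariance has spectrum bounded away from zero and infinity. At all signal strengths, on average over the prior scale, the posterior mean asymptotically solves a closed matrix equation, which is the stationarity condition of an explicit objective. Suppose further that the ratio of factors to samples converges to a limit other than one, and that a pathway-weighted signal strength exceeds a constant. Then every stationary point on an explicit convex set is asymptotically the posterior mean, and polynomially many convex programs attain the Bayes risk for the gene covariance. Under these conditions, for the BASIL prior with both subspaces of dimension proportional to the sample size, the exact posterior of each covariance entry is asymptotically normal with a computable mean and variance. The resulting intervals need neither Markov chain Monte Carlo nor variance inflation.

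## 1 Introduction

Transcriptomic studies measure thousands of genes on few samples, and factor models are a standard way to summarize their co-expression. Curated gene sets make the factors easier to estimate and to interpret. PLIER (Mao et al., 2019) uses them through a penalty, and projected principal components (Fan et al., 2016) use such covariates through a projection. BASIL (Mauri et al., 2026) uses them through a Gaussian prior that gives different variances to loadings inside and outside the span of the gene sets.

The posterior under this prior is hard to compute. BASIL follows Chattopadhyay et al. (2024) in fixing the factors at a principal component estimate, updating the loadings by conjugacy, and inflating the variance to repair coverage. The guarantees for this device treat the number of factors $k$ as fixed. Yet the two BASIL analyses fit 8 factors to 36 samples and 19 factors to 291 samples, and the pre-estimate makes no use of the gene sets. It is therefore natural to ask what the exact posterior looks like when $k$ is a fraction of the sample size $n$, and whether it can still be computed without sampling.

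When $k$ is proportional to $n$, the answer is known for rotationally invariant priors. The posterior mean then keeps the singular vectors of the data and shrinks the singular values (Ledoit and Péché, 2011; Bun et al., 2016; Troiani et al., 2022; Semerjian, 2024). A pathway prior breaks this invariance by design. Sharp results with anisotropy are available at fixed rank (Zhang and Mondelli, 2024; Baharav et al., 2025). At proportional rank, few are available without invariance (Barbier et al., 2024). Maillard et al. (2022) sought mean-field equations in the sense of Thouless et al. (1977) for this regime. They obtained an infinite series and showed that its earlier truncation is not exact.

We show that for Gaussian priors the equations close after finitely many terms, even with an anisotropic loading covariance. The unknown to use is the joint second-moment matrix of factors and loadings. We prove three results, all for a correctly specified prior with known hyperparameters.

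1. The posterior mean is an approximate stationary point of an explicit objective. This holds at all signal strengths, on average over the prior scale.
2. If $k/n$ has a limit other than one and the signal exceeds a constant, the objective has no other stationary points on an explicit convex set, up to a vanishing error. This yields an estimator attaining the Bayes risk. The constant does not depend on the number of genes.
3. In that regime, for the BASIL prior with both subspaces of dimension of order $n$, the posterior of any entry or bilinear contrast of $\Lambda\Lambda^\top$ is asymptotically normal with computable mean and variance.

We are not aware of an earlier Bayes-optimal algorithm or posterior normal approximation for an anisotropic factor model at proportional rank. Celentano et al. (2023) study the landscape of a mean-field objective in a rank-one model. Our proofs borrow perturbation by side information from the study of overlaps (Barbier, 2021) and a two-draw argument from Diaconis and Freedman (1984). The new steps are the identities that close the equations and the analysis of their stationary points.

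## 2 Bayesian factor analysis with many factors

### 2.1 Setup

Let $Y=M\Lambda^\top+E\in\mathbb R^{n\times p}$. The factor matrix $M\in\mathbb R^{n\times k}$ has independent standard normal entries, and $E$ has independent $N(0,\sigma^2)$ entries. We divide $Y$ and $E$ by $\sigma\sqrt n$, $M$ by $\sqrt n$, and $\Lambda$ by $\sigma$, keeping the same symbols. From now on, $M$ and $E$ have independent $N(0,1/n)$ entries.

The factors are identified only up to rotation, so we estimate
$$
G=XX^\top=\begin{pmatrix}W&S\\ S^\top&L\end{pmatrix},\qquad X=\begin{pmatrix}M\\ \Lambda\end{pmatrix}.
$$
Here $W=MM^\top$, the signal is $S=M\Lambda^\top$, and $L=\Lambda\Lambda^\top$ is the systematic part of the gene covariance. A bar denotes a posterior mean, as in $\bar G=\mathbb E[G\mid Y]$.

### 2.2 Pathway-informed priors

The columns of $\Lambda$ are independent $N_p(0,K)$ vectors. Let $C$ be the gene-set matrix, of rank $q$, and let $P_C$ project on its column space. The BASIL prior is
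$$
K=\tau_\Gamma^2P_C+\tau_\Psi^2(I-P_C). \tag{1}
$$
Theorems 1 and 2 allow a general $K$. An example is $\tau_\Gamma^2CC^\top+\tau_\Psi^2I$, which retains the overlaps between gene sets.

Let $R=(nK)^{-1}$ have eigenvalues $r_1,\dots,r_p$, and put
$$
\kappa=\frac kn,\qquad \omega(w)=\frac1n\sum_{j=1}^p\frac1{r_j+w},\qquad \theta=\frac1n\sum_{j=1}^p r_j^{-2}=n\operatorname{tr}K^2 .
$$
Under (1), $\theta=n\{q\tau_\Gamma^4+(p-q)\tau_\Psi^4\}$. For a single factor, optimally weighted principal components succeed when $\theta>1$. Unweighted ones need the stronger condition $n(\operatorname{tr}K)^2/p>1$ (Baharav et al., 2025).

### 2.3 Posterior computation

For a positive definite matrix $G$ with blocks $W,S,L$, define
$$
\mathcal F(G)=\|Y-S\|_F^2+\operatorname{tr}W+\operatorname{tr}(RL)+\frac1n\sum_{j=1}^p\log\det(r_jI+W)+\log\det(I+L)-\kappa\log\det G. \tag{2}
$$
Its gradient is $\nabla\mathcal F(G)=J(G)-\kappa G^{-1}$, so its stationary points solve
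$$
J(G)\,G=\kappa I,\qquad J(G)=\begin{pmatrix}I+\omega(W)&S-Y\\ (S-Y)^\top&R+(I+L)^{-1}\end{pmatrix}. \tag{3}
$$
The terms $\omega(W)$ and $(I+L)^{-1}$ account for the posterior uncertainty in the signal.

The objective is not convex, and we localize it with a moment estimate. Form
$$
W_0=\theta^{-1}\{YR^{-1}Y^\top-n^{-1}\operatorname{tr}(R^{-1})I\}.
$$
Let $\hat W$ retain the leading $\min(k,n)$ eigenpairs of $W_0$, with negative eigenvalues set to zero. Let $P_1$ project on those eigenvectors, and let $P_0=I-P_1$. Let $\hat F\in\mathbb R^{p\times n}$ solve $R\hat F+\hat F\hat W=Y^\top$, and put $T=(-\hat F,\ I_p)$. For a constant $a_0>1$, let $\mathcal K$ be the convex set of positive definite $G$ satisfying
$$
\|P_1(W-\hat W)P_1\|\le a_0\theta^{-1/2},\qquad P_0WP_0\preceq a_0\theta^{-1}I,\qquad TGT^\top\preceq a_0I. \tag{4}
$$
A point $G\in\mathcal K$ is *$\eta$-stationary* if $\|\nabla\mathcal F(G)+N\|_F\le\eta\sqrt n$ for some $N$ in the normal cone of $\mathcal K$ at $G$. Every local minimizer, including one on the boundary, is $0$-stationary.

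To find such a point, we repeatedly linearize the two concave log-determinant terms in (2), as in Yuille and Rangarajan (2003). Each step is a convex determinant maximization problem, which interior-point methods solve to any accuracy in polynomial time (Vandenberghe et al., 1998). Algorithm 1 in the supplementary material gives the procedure.

### 2.4 Credible intervals

Under (1), write $Q_1=P_C$ and $Q_2=I-P_C$, with ranks $p_1,p_2$, so that $R=r_{(1)}Q_1+r_{(2)}Q_2$. Given the output $\hat L$ of Algorithm 1, match its two block traces to their prior means by setting
$$
\check L=\hat L+\sum_{b=1}^2\Big\{\frac{\kappa}{r_{(b)}}-\frac{\operatorname{tr}(Q_b\hat L)}{p_b}\Big\}Q_b .
$$
For $x,y\in\mathbb R^p$, define
$$
\hat v_{bd}=\frac{\kappa}{n\,r_{(b)}r_{(d)}}-\frac{\|Q_b(\check L-\kappa R^{-1})Q_d\|_F^2}{p_bp_d},
$$
$$
\hat\nu^2=\sum_{b,d=1}^2\hat v_{bd}\big\{\|Q_bx\|^2\|Q_dy\|^2+(x^\top Q_by)(x^\top Q_dy)\big\}.
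$$
The interval for $x^\top Ly$ is $x^\top\check Ly\pm z_{1-\alpha/2}\hat\nu$. Coordinate vectors give covariances between genes, and columns of $C$ give covariances between pathway scores.

### 2.5 Theoretical support

We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order. The relation $a_n\lesssim b_n$ means that $a_n/b_n$ is bounded for large $n$. Expectations are over the prior and the data.

**Assumption 1.** *The data follow Sections 2.1 and 2.2, and $k$, $\sigma^2$ and $K$ are known.*

**Assumption 2.** *As $n\to\infty$, $k/n\to\kappa_0\in(0,\infty)$ and $p/n$ is bounded. Moreover, $r_-\le r_j\le r_+$ for all $j$, for constants $0<r_-\le r_+<\infty$.*

Assumption 2 keeps the systematic variance of each gene comparable to its noise variance. It allows more factors than samples.

**Theorem 1.** *Under Assumptions 1 and 2, fix $0<\gamma_1<\gamma_2<\infty$ and consider the models with prior covariance $\gamma K$, each with its own $\bar G$ and $\mathcal F$. Then*
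$$
\int_{\gamma_1}^{\gamma_2}n^{-1/2}\,\mathbb E\|\nabla\mathcal F(\bar G)\|_F\,d\gamma\lesssim n^{-1/4}.
$$
*The same bound holds with $\nabla\mathcal F(\bar G)$ replaced by either of*
$$
\mathbb E[(S-\bar S)(S-\bar S)^\top\mid Y]-\bar W\omega(\bar W),\qquad \mathbb E[(S-\bar S)^\top(S-\bar S)\mid Y]-\bar L(I+\bar L)^{-1}.
$$

The blocks of $J(\bar G)$ have Frobenius norm of order up to $\sqrt n$, so (3) holds with vanishing relative error. No lower bound on $\theta$ is needed. The second part expresses posterior covariances of the signal through posterior means.

**Assumption 3.** *We have $\kappa_0\ne1$ and $\theta\ge\theta_0$. Here $\theta_0$, and $a_0$ in (4), are constants fixed in the proofs that depend only on $\kappa_0$ and $r_-$.*

The signal strength need not diverge. Since $\theta_0$ does not involve $p$ or $r_+$, adding genes that carry almost no signal does not affect Assumption 3.

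**Theorem 2.** *Under Assumptions 1 to 3, the following hold.*

*(i) If $\hat G$ is a function of $Y$ that is $\eta$-stationary, then*
$$
n^{-1/2}\,\mathbb E\|\hat G-\bar G\|_F\lesssim\eta+n^{-1/7}.
$$

*(ii) The output of Algorithm 1 after $m=\lceil n^{2/7}\rceil$ steps satisfies this bound with $\eta=n^{-1/7}$, and*
$$
\frac{\mathbb E\|\hat L-L\|_F^2}{\inf_\delta\mathbb E\|\delta(Y)-L\|_F^2}\to1,\qquad
\frac{\mathbb E\|\hat S-S\|_F^2}{\inf_\delta\mathbb E\|\delta(Y)-S\|_F^2}\to1,
$$
*where the infima are over all estimators.*

Theorem 2 involves no averaging over the prior scale. Both Bayes risks are of order $n$, so the posterior does not concentrate on the truth, and the estimator attains the exact constant.

**Theorem 3.** *Under Assumptions 1 to 3, let $K$ have the form (1), with $q\gtrsim n$ and $p-q\gtrsim n$. Let $\hat L$ be as in Theorem 2(ii). For any deterministic nonzero vectors $x,y$, we have $\hat\nu^2>0$ with probability tending to one, and*
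$$
\sup_{z\in\mathbb R}\Big|\Pr\Big\{\frac{x^\top(L-\check L)y}{\hat\nu}\le z\ \Big|\ Y\Big\}-\Phi(z)\Big|\to0\quad\text{in probability}.
$$

The intervals of Section 2.4 therefore agree asymptotically with the exact equal-tailed credible intervals. Their coverage under the prior tends to $1-\alpha$, for each gene pair or pathway contrast separately.

## 3 Discussion

The posterior mean of a Gaussian pathway-based factor model obeys one explicit matrix equation when the number of factors is proportional to the sample size. Above a constant signal level, and for $\kappa_0\neq1$, solving it gives the Bayes estimator. For the BASIL prior it also gives the marginal posteriors of covariance entries.

We have not shown that (3) identifies the posterior mean when $\theta<\theta_0$ or $\kappa_0=1$. Theorem 1 applies there, but other solutions have not been excluded. The constants $a_0$ and $\theta_0$ are not evaluated numerically, and we report no experiments. Our guarantees are averages over the prior, and do not assert coverage at every fixed loading matrix. Estimated hyperparameters and gene-specific noise variances also remain to be treated.

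# Supplementary Material

## S.1 Computing the estimates

**Algorithm 1.** The inputs are $Y$, $R$, $k$, $a_0$ and the number of steps $m$.

1. Compute $\hat W$, $\hat F$ and $\mathcal K$ as in Section 2.3.
2. Start from
$$G^{(0)}=\begin{pmatrix}I\\ \hat F\end{pmatrix}(\hat W+\theta^{-1}I)\begin{pmatrix}I\\ \hat F\end{pmatrix}^{\!\top}+\operatorname{diag}(0,I_p).$$
3. For $t=0,\dots,m-1$, let $G^{(t+1)}$ be the unique minimizer over $\mathcal K$ of
$$\|Y-S\|_F^2+\operatorname{tr}[\{I+\omega(W^{(t)})\}W]+\operatorname{tr}[\{R+(I+L^{(t)})^{-1}\}L]-\kappa\log\det G.$$
4. Return the first $G^{(t)}$, $1\le t\le m$, that minimizes $\|G^{(t)}-G^{(t-1)}\|_F$.

For $\theta\ge1$, the starting point satisfies (4) strictly.

## S.2 Proofs of theoretical results

After a rotation of the gene coordinates, we may take $R$ diagonal. Scalars added to matrices denote multiples of the identity. Positive constants $A$ and $c$ depend only on $\kappa_0$ and $r_-$, and may change from line to line. Constants implied by $\lesssim$ may depend on everything fixed in the assumptions. Put $\epsilon=\theta^{-1/2}$.

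The proofs use an auxiliary observation
$$Y^\sharp=\sqrt s\,G+E^\sharp,\qquad s\in[0,1],$$
where $E^\sharp$ has independent $N(0,1/n)$ entries. We write $\langle\cdot\rangle$ for expectation given $(Y,Y^\sharp)$, and $\tilde a=a-\langle a\rangle$. The matrix $\operatorname{Cov}(a,b)$ collects the conditional covariances of the entries of $a$ with those of $b$, and $\operatorname{Cov}(a)=\operatorname{Cov}(a,a)$. When $s=0$, $\langle G\rangle=\bar G$.

The letter $\beta$ denotes any positive function of $(Y,Y^\sharp)$ whose moments of every order are bounded in $n$. Examples are $\langle(1+\|X\|+\|E\|+\|E^\sharp\|)^j\rangle$ for fixed $j$. For a given $\varrho$, we write $B\simeq B'$ if
$$\|B-B'\|_F\le\sqrt n\,\beta e\quad\text{for some $e$ with }\mathbb Ee^2\lesssim\varrho^2.$$
This relation is preserved by sums and by multiplication with matrices of norm at most $\beta$. It implies $\mathbb E\|B-B'\|_F\lesssim\sqrt n\varrho$.

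We use one standard identity. Suppose that one of the observations is $\sqrt t\,V$ plus independent $N(0,1/n)$ noise, and that $V$, $f$ and the other observations do not depend on $t$. The filtering equation $d\langle f\rangle=\sqrt n\operatorname{Cov}(f,V)\,dB_t$ of stochastic localization (Eldan, 2013) gives
$$
\frac d{dt}\mathbb E\|\langle f\rangle\|_F^2=n\,\mathbb E\|\operatorname{Cov}(f,V)\|_F^2. \tag{S.1}
$$

Finally, let $y_j$ be the $j$th column of $Y$, and let $F$ have rows $f_j^\top=y_j^\top(r_j+W)^{-1}$. Given $(M,Y)$, the rows of $\Lambda$ are independent with
$$
\lambda_j\sim N_k\{M^\top f_j,\ n^{-1}(r_j+M^\top M)^{-1}\}. \tag{S.2}
$$
Consequently,
$$
G^\flat:=\mathbb E[G\mid M,Y]=\begin{pmatrix}I\\ F\end{pmatrix}W\begin{pmatrix}I\\ F\end{pmatrix}^{\!\top}+\operatorname{diag}(0,D), \tag{S.3}
$$
where $D$ is diagonal and $\kappa/(r_++\|M\|^2)\preceq D\preceq\kappa/r_-$.

### Proofs of the main results

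**Proof of Theorem 1.** Take $s=0$. Apply (S.1) with $t=\gamma$, taking for $f$ and $V$ the matrices $G$ and $S$ built from $\Lambda/\sqrt\gamma$, whose law is free of $\gamma$. Since $\mathbb E\|f\|_F^2\lesssim n$,
$$\int_{\gamma_1}^{\gamma_2}\mathbb E\|\operatorname{Cov}(G,S)\|_F^2\,d\gamma\lesssim1.$$
The result follows from Proposition 2 and Jensen's inequality. ∎

**Proof of Theorem 2.** Apply (S.1) with $t=s$ and $f=V=G$. It shows that some $s\in[0,n^{-2/7}]$ satisfies
$$
\mathbb E\|\operatorname{Cov}(G)\|_F^2\lesssim n^{2/7}. \tag{S.4}
$$
Fix this $s$. Proposition 2 then gives $\nabla\mathcal F(\langle G\rangle)\simeq0$ with $\varrho=n^{-1/7}$.

We first transfer this to $G^\natural=\langle G^\flat\rangle$, which lies in $\mathcal K$ with high probability. The Gaussian channel bound gives
$$I(\Lambda;Y^\sharp\mid M,Y)\le \tfrac12ns\,\mathbb E\|G\|_F^2\lesssim sn^2.$$
For a Gaussian law with covariance at most $u I$, Talagrand's (1996) inequality bounds the squared Wasserstein distance to any other law by $2u$ times the Kullback–Leibler divergence of that law from the Gaussian. Apply it to (S.2), with $u=1/(nr_-)$. We obtain a variable $\Lambda'$ that has law (S.2) given $(M,Y,Y^\sharp)$ and satisfies $\mathbb E\|\Lambda-\Lambda'\|_F^2\lesssim sn$. Now $G^\natural$ is the conditional mean of $G$ built from $(M,\Lambda')$, so
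$$\|G^\natural-\langle G\rangle\|_F\le\beta\langle\|\Lambda-\Lambda'\|_F^2\rangle^{1/2}.$$
Thus $G^\natural\simeq\langle G\rangle$.

For $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^p$, (S.3) gives $x^\top G^\natural x\ge\|x_2\|^2/\beta$. Also,
$$(x^\top G^\natural x)^{1/2}\ge(x_1^\top\langle W\rangle x_1)^{1/2}-\beta\|x_2\|.$$
Since $\langle W\rangle\succeq1/\beta$ by Proposition 2, we get $\|(G^\natural)^{-1}\|\le\beta$. The map $J$ is Lipschitz in Frobenius norm, and hence $\nabla\mathcal F(G^\natural)\simeq0$.

On the event of Proposition 3, apply Proposition 4 to $G^\natural$ and $\hat G$. The complement contributes an exponentially small amount, because every element of $\mathcal K$ has norm bounded by a polynomial in $\|Y\|$. Therefore
$$
\mathbb E\|\hat G-\langle G\rangle\|_F\lesssim\sqrt n(\eta+n^{-1/7}). \tag{S.5}
$$
Since $\hat G-\bar G=\mathbb E[\hat G-\langle G\rangle\mid Y]$, part (i) follows. Stationarity was used only on the event of Proposition 3.

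For part (ii), work on that event, where $\mathcal K$ and $Y$ are bounded in spectral norm. Up to a constant, the objective in step 3 majorizes $\mathcal F$ and equals it at $G^{(t)}$. It is strongly convex on $\mathcal K$, so
$$\mathcal F(G^{(t)})-\mathcal F(G^{(t+1)})\gtrsim\|G^{(t+1)}-G^{(t)}\|_F^2.$$
As $\mathcal F(G^{(0)})-\inf_{\mathcal K}\mathcal F\lesssim n$, the smallest step has norm $\lesssim(n/m)^{1/2}$. At the end of any step, the gradient of the majorant differs from $\nabla\mathcal F$ by at most a constant times the step. The output is therefore $\eta$-stationary with $\eta\lesssim m^{-1/2}$.

Since $n^{-1/2}\|\hat G-\bar G\|_F$ has bounded moments, $\mathbb E\|\hat G-\bar G\|_F^2=o(n)$. This bounds the excess risks. Finally, $p\ge\theta r_-^2n$, and the conditional variances implied by (S.2) show that both Bayes risks are $\gtrsim n$. ∎

**Proof of Theorem 3.** By (S.5), Theorem 2(ii) and the moment bounds, $\mathbb E\|\langle G\rangle-\bar G\|_F^2=o(n)$. Let $\mathcal V$ be the covariance matrix of the entries of $G$ given $Y$ alone. The law of total covariance and (S.4) give
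$$
\mathbb E\|\mathcal V\|_F\le\mathbb E\|\operatorname{Cov}(G)\|_F+\mathbb E\|\langle G\rangle-\bar G\|_F^2=o(n). \tag{S.6}
$$

Write $B_{bd}=Q_bBQ_d$ and $L^\circ=L-\kappa R^{-1}$. Wishart moments give $\operatorname{tr}L^\circ_{bb}=O(1)$ in $L^2$, and
$$\|L^\circ_{bd}\|_F^2=\frac{p_bp_d\,\kappa}{nr_{(b)}r_{(d)}}+o(n)\quad\text{in }L^1.$$
The first fact and Theorem 2 imply $\|\check L-\bar L\|_F=o_P(\sqrt n)$. The second then implies
$$
p_bp_d\hat v_{bd}=\mathbb E[\|(L-\bar L)_{bd}\|_F^2\mid Y]+o_P(n).
$$
For $j\ne l$, (S.2) gives $\operatorname{var}(L_{jl}\mid M,Y)\ge kn^{-2}(r_++\|M\|^2)^{-2}$. Hence, with probability tending to one, every $\hat v_{bd}$ is positive, and $1/\hat v_{bd}=O_P(n)$. Normalize so that $\|x\|=\|y\|=1$. Then $\hat\nu^2\ge\min_{b,d}\hat v_{bd}$.

Let $L^1,L^2$ be independent posterior draws, and put $D^i=L^i-\check L$. By (S.6), the inner products of $(L^1-\bar L)_{bd}$ with $(L^2-\bar L)_{bd}$ and with $(\bar L-\kappa R^{-1})_{bd}$ are both $o_P(n)$. It follows that
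$$
\|D^i\|=O_P(1),\qquad \operatorname{tr}D^i_{bb}=O_P(1),\qquad \operatorname{tr}(D^{i\top}_{bd}D^{i'}_{bd})=p_bp_d\hat v_{bd}1_{\{i=i'\}}+o_P(n). \tag{S.7}
$$

The model and Algorithm 1 are equivariant under orthogonal maps that preserve the ranges of $Q_1$ and $Q_2$, and $\hat v_{bd}$ is invariant. Without changing the joint law, we may thus replace $x^\top D^iy$ by $(Ox)^\top D^iOy$, where $O$ is an independent Haar element of this group.

In block $b$, the pair $O(Q_bx,Q_by)$ has the law of $\Gamma_b(\Gamma_b^\top\Gamma_b)^{-1/2}\Upsilon_b$. Here $\Gamma_b$ is $p_b\times2$ with independent $N(0,1/p_b)$ entries, and the $2\times2$ matrix $\Upsilon_b$ has the same Gram matrix as $(Q_bx,Q_by)$. We have $\Gamma_b^\top\Gamma_b=I+O_P(n^{-1/2})$, and (S.7) gives $\Gamma_b^\top D^i_{bd}\Gamma_d=O_P(n^{-1/2})$. Dropping the normalization therefore costs $O_P(1/n)$.

Given $(Y,L^1,L^2)$, a linear combination of the two statistics, with coefficients $u_1,u_2$, is now a quadratic form in standard Gaussian variables. Its mean and the spectral norm of its matrix are $O_P(1/n)$. By (S.7), its variance is $(u_1^2+u_2^2)\hat\nu^2+o_P(1/n)$. After diagonalization, Lyapunov's theorem shows that
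$$\hat\nu^{-1}(x^\top D^1y,\ x^\top D^2y)\Rightarrow N_2(0,I).$$
The posterior distribution function at $z$ thus has mean tending to $\Phi(z)$ and second moment tending to $\Phi(z)^2$. It converges in probability, and monotonicity makes the convergence uniform in $z$. ∎

### Auxiliary results

Put $\chi=\|\operatorname{Cov}(G,S)\|_F$ and $v=\mathbb E\chi^2$. The first result is the cancellation that closes the equations.

**Proposition 1.** *Under Assumptions 1 and 2, let $a=XM^\top$, and let $\phi$ be a deterministic diagonal matrix with $\|\phi\|\le1$. Then $H=\langle\tilde aE\phi\tilde S^\top\rangle$ satisfies $\mathbb E\|H\|_F^2\lesssim\sqrt n\,v^{3/4}$. The same bound holds for $\langle\tilde a'E^\top\tilde S\rangle$, where $a'=X\Lambda^\top$.*

**Proof.** Let $\partial_{ij}$ differentiate in $Y_{ij}$ with $X$ fixed, so that $E=Y-S$ varies. Bayes' formula gives
$$\partial_{ij}\langle f\rangle=\langle\partial_{ij}f\rangle+n\langle\tilde S_{ij}f\rangle.$$
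Gaussian integration by parts in $E$ yields
$$
\mathbb E\|H\|_F^2=\sum_{u,l,i,j}\phi_j\,\mathbb E[H_{ul}\tilde a_{ui}E_{ij}\tilde S_{lj}]=\frac1n\sum_{u,l,i,j}\phi_j\,\mathbb E\,\partial_{ij}(H_{ul}\tilde a_{ui}\tilde S_{lj}).
$$
When the derivative falls on $\tilde a$ or $\tilde S$, the term is a function of the observations times one centered variable, and has mean zero. The remaining terms are $\partial_{ij}H_{ul}\operatorname{Cov}(a_{ui},S_{lj})$. By Cauchy–Schwarz,
$$
\mathbb E\|H\|_F^2\le\mathbb E[\chi\,\|n^{-1}\nabla H\|_F]. \tag{S.8}
$$

With $\zeta=\tilde aE\phi\tilde S^\top$, we have $n^{-1}\partial_{ij}H=\langle\tilde S_{ij}\zeta\rangle+n^{-1}\langle\partial_{ij}\zeta\rangle$. The first array has squared norm at most
$$\|\operatorname{Cov}(S)\|\langle\|\zeta\|_F^2\rangle\le\beta n\chi.$$
For the second,
$$
n^{-1}\partial_{ij}\zeta=-\langle\tilde S_{ij}a\rangle E\phi\tilde S^\top-\tilde aE\phi\langle\tilde S_{ij}S\rangle^\top+n^{-1}\tilde a\,e_ie_j^\top\phi\tilde S^\top ,
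$$
so its conditional mean is an array of norm at most $\beta\chi$. Moreover,
$$\chi^2\le\|\operatorname{Cov}(S)\|\langle\|\tilde G\|_F^2\rangle\le\beta n\chi.$$
Hence $\|n^{-1}\nabla H\|_F\le\beta\sqrt{n\chi}$, and Hölder's inequality in (S.8) proves the bound. The second claim follows by transposition. ∎

**Proposition 2.** *Under Assumptions 1 and 2, put $\varrho=\sqrt s+n^{-1/4}v^{3/8}$. Then $\|\langle G\rangle^{-1}\|\le\beta$, and*
$$
\nabla\mathcal F(\langle G\rangle)\simeq0,\qquad \langle\tilde S\tilde S^\top\rangle\simeq\langle W\rangle\omega(\langle W\rangle),\qquad \langle\tilde S^\top\tilde S\rangle\simeq\langle L\rangle(I+\langle L\rangle)^{-1}.
$$

**Proof.** In this proof, bars denote $\langle\cdot\rangle$. The gradient in $X$ of the negative log posterior, divided by $n$, is
$$
\mathcal U=\begin{pmatrix}M-E\Lambda\\ R\Lambda-E^\top M\end{pmatrix}-\sqrt s\,(E^\sharp+E^{\sharp\top})X .
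$$
Integration by parts under the posterior gives $\langle\mathcal U_{ih}f\rangle=n^{-1}\langle\partial f/\partial X_{ih}\rangle$. In particular,
$$
\langle\mathcal UX^\top\rangle=\kappa I. \tag{S.9}
$$
For a unit vector $x$, Cauchy–Schwarz gives $\kappa^2\le\langle\|\mathcal U\|^2\rangle\,x^\top\bar Gx$. This proves the first claim. Below, the last term of $\mathcal U$ contributes only matrices of spectral norm at most $\beta\sqrt s$, which are absorbed in $\simeq$.

For a bounded diagonal $\phi$, put $\Sigma_\phi=\langle\tilde S\phi\tilde S^\top\rangle$. Since $E=\bar E-\tilde S$, we have $\langle\tilde S\phi E^\top\rangle=-\Sigma_\phi$. Integration by parts in $\Lambda$ gives
$$
\langle\tilde S\phi(R\Lambda-E^\top M)M^\top\rangle\simeq\frac{\operatorname{tr}\phi}n\bar W,\qquad
\langle\tilde S\phi(R\Lambda-E^\top M)\Lambda^\top\rangle\simeq\frac{\operatorname{tr}\phi}n\bar S .
$$
In the second identity, differentiating the last factor $\Lambda^\top$ produces a multiple of $\langle\tilde S\rangle\phi=0$. Rearranging, and applying Proposition 1 to the two blocks of $H^\top$, we find
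$$
0\simeq\langle\tilde S\phi E^\top\tilde W\rangle\simeq\Sigma_{\phi R}+\Sigma_\phi\bar W-n^{-1}(\operatorname{tr}\phi)\bar W, \tag{S.10}
$$
$$
0\simeq\langle\tilde S\phi E^\top\tilde S\rangle\simeq\langle\tilde S\phi R\tilde L\rangle+\Sigma_\phi\bar S-n^{-1}(\operatorname{tr}\phi)\bar S. \tag{S.11}
$$
The errors are proportional to $\|\phi\|$.

In (S.10), take $\phi=\psi e^{-tR}$ with $\psi=I$ or $\psi=R^{-1}$. Multiply on the right by $e^{-t\bar W}$ and integrate over $t>0$. The first two terms on the right side form $-\frac d{dt}(\Sigma_\phi e^{-t\bar W})$, and the errors are integrable because $r_->0$. Thus
$$\Sigma_\psi\simeq \frac1n\sum_j\psi_j\bar W(r_j+\bar W)^{-1},$$
that is,
$$
\Sigma_I\simeq\omega(\bar W)\bar W,\qquad \Sigma_{R^{-1}}\simeq n^{-1}\operatorname{tr}R^{-1}-\omega(\bar W).
$$
Taking $\phi=R^{-1}$ in (S.11) now gives $\langle\tilde S\tilde L\rangle\simeq\omega(\bar W)\bar S$.

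Repeat the argument with $M$ and $\Lambda$ exchanged. The prior precision $R$ is replaced by $I_n$, so $\omega(\bar W)$ is replaced by $(I+\bar L)^{-1}$. Together, the four identities read
$$
\Big\langle\begin{pmatrix}0&\tilde S\\ \tilde S^\top&0\end{pmatrix}\tilde G\Big\rangle
=\begin{pmatrix}\langle\tilde S\tilde S^\top\rangle&\langle\tilde S\tilde L\rangle\\ \langle\tilde S^\top\tilde W\rangle&\langle\tilde S^\top\tilde S\rangle\end{pmatrix}
\simeq\begin{pmatrix}\omega(\bar W)&0\\0&(I+\bar L)^{-1}\end{pmatrix}\bar G .
$$
Substituting $E=Y-\bar S-\tilde S$ in (S.9) yields $J(\bar G)\bar G\simeq\kappa I$. Multiplication by $\bar G^{-1}$ completes the proof. ∎

For the remaining results, put $w_-=(1-\sqrt{\kappa_0})^2/2$ and $w_+=2(1+\sqrt{\kappa_0})^2$, and define
$$
\iota(w)=\frac1n\sum_j\frac1{r_j(r_j+w)},\qquad \omega_t(w)=\frac1n\sum_j\frac{r_j}{(r_j+w)(r_j+t)} .
$$
On $[0,3w_+]$ we have $c\theta\le\iota(w)\le\theta$. For $B,B'\succeq0$, the resolvent identity bounds both $\|\iota(B)-\iota(B')\|$ and $\|\omega_t(B)-\omega_t(B')\|$ by $A\theta\|B-B'\|$.

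**Proposition 3.** *Under Assumptions 1 to 3, outside an event of exponentially small probability, $\langle G^\flat\rangle\in\mathcal K$, the retained eigenvalues of $\hat W$ lie in $[w_-,w_+]$, and*
$$
\|\hat F^\top\hat F-\iota(\hat W)\|\le A/\epsilon,\qquad \sup_{0\le t\le3w_+}\|\hat F^\top R^2(R+t)^{-1}\hat F-\omega_t(\hat W)\|\le A/\epsilon. \tag{S.12}
$$

**Proof.** With exponentially high probability, the nonzero eigenvalues of $W$ lie within any fixed distance of $[(1-\sqrt{\kappa_0})^2,(1+\sqrt{\kappa_0})^2]$. Condition on such an $M$. The $y_j$ are then independent $N_n\{0,n^{-1}(I+W/r_j)\}$ vectors.

Let $z_j\sim N_n(0,\Sigma_j/n)$ be independent, with $\|\Sigma_j\|\le b_j$. Bernstein's inequality and a net argument (Vershynin, 2018, Chapters 2 and 4) give, with probability at least $1-2e^{-n}$,
$$
\Big\|\sum_j(z_jz_j^\top-\Sigma_j/n)\Big\|\le A\Big\{\Big(\frac1n\sum_jb_j^2\Big)^{1/2}+\max_jb_j\Big\}.
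$$
Apply this to $z_j=r_j^{-1/2}y_j$, to $z_j=f_j$, and to $z_j=r_j(r_j+t)^{-1/2}f_j$. In each case $b_j\le A/r_j$, so the bound is $A/\epsilon$.

The first choice gives $\|W_0-W\|\le A\epsilon$. Weyl's inequality then gives $\|\hat W-W\|\le A\epsilon$ and the claim on the eigenvalues. The other two choices give (S.12) with $(F,W)$ in place of $(\hat F,\hat W)$. Uniformity in $t$ follows from a grid of spacing $1/n$, since both terms are $A\theta$-Lipschitz in $t$. In particular, $\|F\|\le A/\epsilon$.

The rows $\hat f_j^\top$ of $\hat F$ satisfy
$$
r_j(\hat f_j-f_j)=\Big(I-\hat W\int_0^\infty e^{-ur_j}e^{-u\hat W}du\Big)(W-\hat W)f_j .
$$
Hence
$$\|R(\hat F-F)\|\le(1+w_+/r_-)\|F\|\,\|W-\hat W\|\le A.$$
Replacing $(F,W)$ by $(\hat F,\hat W)$ therefore costs at most $A/\epsilon$, which proves (S.12).

Since $P_0\hat W=0$, with $W^+$ the pseudoinverse,
$$
P_0WP_0=P_0(W-\hat W)W^+(W-\hat W)P_0\preceq A\epsilon^2 .
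$$
By (S.3), $TG^\flat T^\top=(F-\hat F)W(F-\hat F)^\top+D\preceq A$. Choose $a_0$ so that $G^\flat$ satisfies (4) with $a_0/2$ on this event. The norms in (4) are convex functions of $G$, and at $G^\flat$ they have bounded moments. Jensen's, Cauchy–Schwarz and Markov's inequalities then show that $\langle G^\flat\rangle$ satisfies (4) outside an exponentially small event. It is positive definite by (S.3). ∎

The last result is deterministic.

**Proposition 4.** *Under Assumptions 2 and 3, suppose that (S.12) holds and that the retained eigenvalues of $\hat W$ lie in $[w_-,w_+]$. If $G\in\mathcal K$ and $G'$ is $\eta$-stationary, then*
$$
\|G-G'\|_F\lesssim(1+\|G^{-1}\|)\,\{\|\nabla\mathcal F(G)\|_F+\eta\sqrt n\}.
$$

**Proof.** We proceed in five steps, taking $\epsilon$ small in terms of $\kappa_0$ and $r_-$ only.

*Step 1: bounds valid throughout $\mathcal K$.* Write $G=ZZ^\top$ with $Z$ square, and split $Z$ into its first $n$ rows $U$ and last $p$ rows $V$. Put $w=U^\top U$, $\ell=V^\top V$ and $h(x)=x/(1+x)$.

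By (4) and positivity, $\|W-\hat W\|\le A\epsilon$. The matrix $w$ has $\min(k,n)$ *large* eigenvalues in $[w_-/2,2w_+]$. By the Courant–Fischer theorem, its other eigenvalues are *small*, meaning at most $A\epsilon^2$. Let $\Pi$ be the spectral projection for the large ones.

The third constraint in (4) says that $\|V-\hat FU\|\le A$. With (S.12), this gives
$$
\tfrac34\,w\,\iota(w)-A\preceq\ell\preceq A\theta w+A. \tag{S.13}
$$

Next, $Y=\hat F^\top R+\hat W\hat F^\top$, so
$$
Y-S=\hat F^\top R+(\hat W-W)\hat F^\top-U(V-\hat FU)^\top .
$$
The last two terms have norm at most $A$. Also $\|\hat F^\top R(R+t)^{-1}\|\le A/\epsilon$. Hence (S.12) gives, for $0\le t\le3w_+$,
$$(Y-S)(R+t)^{-1}(Y-S)^\top\preceq\omega_t(W)+A/\epsilon.$$
Equivalently,
$$
\begin{pmatrix}\omega_t(W)+A/\epsilon&S-Y\\ (S-Y)^\top&R+t\end{pmatrix}\succeq0 .
$$
Subtract this matrix from $J(G)$ and conjugate by $Z$. We obtain
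$$
Z^\top J(G)Z\succeq\Theta_t(w)+h(\ell)-t\ell-Aw/\epsilon,\qquad \Theta_t(w)=\frac1n\sum_j\frac w{r_j+w}\,\frac t{r_j+t}. \tag{S.14}
$$
Primes will denote the same objects for $G'$.

*Step 2: the difference of gradients.* Write $\nabla\mathcal F(G')+N=\mathcal E$, with $N$ in the normal cone and $\|\mathcal E\|_F\le\eta\sqrt n$. Put $\Delta=G-G'$ and $e=\|\nabla\mathcal F(G)\|_F+\eta\sqrt n$. Since $\operatorname{tr}(N\Delta)\le0$,
$$
\mathcal H:=\operatorname{tr}[\{\nabla\mathcal F(G)-\nabla\mathcal F(G')\}\Delta]\le e\|\Delta\|_F. \tag{S.15}
$$

Define $\delta$ by $\Delta=Z\delta Z'^\top$, and abbreviate $[B,B']=\operatorname{tr}(\delta^\top B\delta B')$. This is nonnegative when $B,B'\succeq0$. Symmetry of $\Delta$ gives
$$\|S-S'\|_F^2=[w,\ell']=[\ell,w'].$$
Applying the resolvent identity to each inverse in $\nabla\mathcal F$ gives
$$
\mathcal H=\kappa\|\delta\|_F^2+\tfrac12[w,\ell']+\tfrac32[\ell,w']-[h(\ell),h(\ell')]-\frac1n\sum_j\Big[\frac w{r_j+w},\frac{w'}{r_j+w'}\Big]. \tag{S.16}
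$$
The matrices $w'$ and $\ell'$ need not commute. The next step eliminates $\ell'$.

*Step 3: bounding $h(\ell')$ by a function of $w'$.* Let $\Pi^\circ$ project on the kernel of $P_1U'$. We claim that
$$
h(\ell')\preceq\Pi'+\min(\kappa,1)(I-\Pi')+A\epsilon+\mathcal R', \tag{S.17}
$$
where $\mathcal R'=\Pi^\circ Z'^\top\mathcal EZ'\Pi^\circ$ if $\kappa<1$, and $\mathcal R'=0$ otherwise. For $\kappa>1$ this follows from $h(\ell')\preceq I$, so let $\kappa<1$.

Since (4) is strictly feasible, the normal cone is the sum of the three individual cones. Thus
$$N=\operatorname{diag}(P_1N_1P_1+P_0N_0P_0,\ 0)+T^\top N_2T,\qquad N_0,N_2\succeq0.$$
It follows that $\Pi^\circ Z'^\top NZ'\Pi^\circ\succeq0$. Also $\Pi^\circ w'\Pi^\circ\preceq A\epsilon^2$, and
$$Z'^\top J(G')Z'=\kappa+Z'^\top(\mathcal E-N)Z'.$$
Taking $t=0$ in (S.14) gives
$$
\Pi^\circ h(\ell')\Pi^\circ\preceq(\kappa+A\epsilon)\Pi^\circ+\mathcal R'.
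$$

As $\|w'-U'^\top P_1U'\|\le A\epsilon^2$, the Davis–Kahan theorem gives $\|I-\Pi^\circ-\Pi'\|\le A\epsilon$. By (S.13) and $\ell'\succeq0$, we have $I+\ell'\succeq c(I+\theta w')$. Hence
$$\|\{I-h(\ell')\}\Pi'\|\le\|(I+\ell')^{-1/2}\Pi'\|\le A\epsilon.$$
So $h(\ell')$ is within $A\epsilon$ of $\Pi'+\Pi^\circ h(\ell')\Pi^\circ$ in norm, which proves (S.17).

The function $h$ is operator monotone. By (S.13), there is a constant $\rho\in(0,1)$ with
$$h(\ell)\preceq\rho(I-\Pi)+\Pi\preceq\rho+2w/w_-.$$
For $0<a\le\min(1,w_-/4)$, set $B=(1-a)h(\ell)+a\rho$. Then
$$
h(\ell)-w/2\preceq B,\qquad 0\preceq B\preceq1-a(1-\rho),\qquad B\preceq h(\ell)+a .
$$
Since $\ell'\succeq h(\ell')$, it follows that
$$\tfrac12[w,\ell']-[h(\ell),h(\ell')]\ge-[B,h(\ell')].$$

Let $u_i$ be orthonormal eigenvectors of $w'$, with eigenvalues $t_i$. Put $g_i=1$ if $t_i$ is large, and $g_i=\min(\kappa,1)$ otherwise. Equations (S.16) and (S.17) give
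$$
\mathcal H\ge\sum_i(\delta u_i)^\top\mathcal M_i(\delta u_i)-A\epsilon\|\delta\|_F^2-[B,\mathcal R'],\qquad \mathcal M_i=\kappa+\tfrac32t_i\ell-\Theta_{t_i}(w)-g_iB. \tag{S.18}
$$

*Step 4: positivity of $\mathcal M_i$.* Suppose first that $t=t_i$ is small. By (S.13),
$$\Theta_t(w)\preceq t\,w\,\iota(w)\preceq\tfrac43t\ell+At.$$
Therefore $\mathcal M_i\succeq\kappa a(1-\rho)-A\epsilon^2$.

Suppose next that $t$ is large. Direct subtraction shows that $\Theta_{5t/4}(w)-\Theta_t(w)\succeq2c\theta w$ for some $c>0$. For small $\epsilon$ we have $c\theta\ge A/\epsilon$. Put $\mathcal R=Z^\top\nabla\mathcal F(G)Z$, so that $Z^\top J(G)Z=\kappa+\mathcal R$. Then (S.14) at $5t/4$ gives
$$
\kappa+\mathcal R+\tfrac54t\ell\succeq\Theta_t(w)+h(\ell)+c\theta w .
$$
Because $\Theta_t(w)+h(\ell)\preceq A\theta w+\ell$, we can choose a constant $b\in(0,1/2)$ such that
$$b\{\Theta_t(w)+h(\ell)\}\preceq\tfrac12c\theta w+\tfrac14t\ell.$$
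Multiplying the preceding inequality by $1-b$ and combining the two, we obtain
$$
\kappa+\tfrac32t\ell-\Theta_t(w)-h(\ell)\succeq b\kappa-(1-b)\mathcal R .
$$
Now fix $a\le b\kappa_0/4$. For large $n$, $\mathcal M_i\succeq b\kappa/2-(1-b)\mathcal R$.

The constants $b$, $a$ and $\rho$ do not depend on $\theta$. Choose $\theta_0$ large enough for all the preceding requirements on $\epsilon$, and so that the terms in $\epsilon$ are absorbed in (S.18). Then
$$
\mathcal H\ge c\|\delta\|_F^2-|[\mathcal R,\Pi']|-|[B,\mathcal R']|. \tag{S.19}
$$

*Step 5: the residual terms.* Under (S.12), $\mathcal K$ is bounded, so $\|Z\|+\|Z'\|+\|\Delta\|\lesssim1$. Both $\Pi'$ and $\Pi^\circ Z'^\top$ equal $Z'^\top$ times a bounded matrix. For $\Pi'$, this holds because $\Pi'=U'^\top\varphi(W')U'$, where $\varphi(x)=x^{-1}1_{\{x\ge w_-/2\}}$. For $\Pi^\circ Z'^\top$, it follows from
$$\Pi^\circ=I-U'^\top(P_1W'P_1)^+U'.$$
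Since $\delta Z'^\top=Z^{-1}\Delta$, we obtain
$$
\|\delta\Pi'\|+\|\delta\Pi^\circ Z'^\top\|\lesssim\|G^{-1}\|^{1/2}.
$$
Each residual in (S.19) is thus $\lesssim\|G^{-1}\|^{1/2}e\|\delta\|_F$. Finally, $\|\Delta\|_F\lesssim\|\delta\|_F$. Combining (S.15) with (S.19) gives $\|\delta\|_F\lesssim(1+\|G^{-1}\|^{1/2})e$, and the result follows. ∎
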